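\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm E}
\newcommand{\R}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\sF}{\mathscr F}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Hto}{\stackrel{H}{\longrightarrow}}
\newcommand{\av}[1]{\langle #1\rangle_{\#}}

\begin{document}

\title{On the limits of linear-quadratic optimal controls for backward stochastic
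partial differential equations with oscillating random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask whether the linear-quadratic control problem for a backward stochastic parabolic
equation on a bounded domain keeps its form when the random diffusion matrix oscillates
between ellipticity bounds $\alpha<\beta$. In general it does not. If the states and
fluxes converge to those of a matrix $a$, then along a subsequence the cost gains a term
$\E\iint\Theta\nabla y\cdot\nabla y$. The matrix $\Theta$ obeys an explicit bound, which for
symmetric $a$ reads
$0\le\Theta\le 2(a-\alpha I)(\beta I-a)/(\sqrt\alpha+\sqrt\beta)^2$.
Every pair $(a,\Theta)$ obeying the bound occurs, with strongly convergent optimal
controls, if nonsymmetric coefficients are allowed. Symmetric coefficients suffice when
$a$ is symmetric and commutes with $\Theta$, and hence always in dimension one. We also
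characterize convergence of the optimal controls for all data through the quadratic
variations of the states, and prove compactness for coefficients with vanishing memory.
Two examples are worked out, one of which gives a sharp estimate of the martingale part
for deterministic terminal data.
\end{abstract}

\section{Introduction}

The system studied in this paper is a controlled backward stochastic partial
differential equation (BSPDE) on a bounded open set $\cO\subset\R^d$:
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
dy&=\big[-\dv(a\nabla y)-b\cdot\nabla y-cy+\nu z+g+u\big]dt+z\,dW(t),\\
y(T)&=\xi,\qquad y|_{\partial\cO}=0,
\end{aligned}
\right.
\end{equation}
whose control $u$ is chosen to minimize
\begin{equation}\label{eq:cost}
J(u)=\|y(0)\|^2+\E\int_0^T\big(\|y\|^2+\|z\|^2+\|u\|^2\big)dt .
\end{equation}
Here $W$ is a real Brownian motion, $\|\cdot\|$ is the norm of $L^2(\cO)$, and the
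coefficients are predictable random fields. This is the Dirichlet problem of Meng, Shen
and Shi \cite[Section 4]{MSS}, who express its optimal control through a stochastic
Hamiltonian system, using the maximum principle of \cite{MS}. Their symmetric matrix $a$
is only required to be measurable and to lie between two ellipticity bounds, so it may
oscillate arbitrarily fast in $(t,\omega,x)$. This suggests a question. Suppose that the
state equations for a sequence $a_n$ converge to the state equation for $a$. Do the optimal
controls converge to the optimal control for $a$? If they do not, which limits are possible?

One line of earlier work treats backward systems with fixed coefficients.
Linear-quadratic control of backward stochastic differential equations was solved in
\cite{LZ}, and extended to random coefficients in \cite{SW} and to indefinite weights in
\cite{SWX}. Recent results on the solvability and regularity of BSPDEs with random
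coefficients are in \cite{LTY,XXXY}. These works do not address the question above.

A second line is homogenization. Compactness of deterministic parabolic operators goes
back to Spagnolo \cite{Sp}; see \cite{ZKO}, and \cite{Ta} for the $H$-convergence of Murat
and Tartar. Forward equations in media that are random in time are studied, for example,
in \cite{KPP}. Finite-dimensional backward equations have been used to homogenize
deterministic PDEs \cite{De,Pa}, and it is known there that the martingale integrand may
need a corrector. Closest to our question is the work of Kesavan and Saint Jean Paulin
\cite{KS} on deterministic elliptic control. They showed that a gradient term already
present in the cost is modified in the limit; optimal bounds for the modified matrix are
studied in \cite{GV}. New cost terms also arise from microscopic boundary conditions
\cite{DSP}. We know of no corresponding result for BSPDEs.

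The cost \eqref{eq:cost} has constant weights and contains no gradient. Nevertheless we
find that the limiting cost is $J(u)+\E\int_0^T(\Theta\nabla y,\nabla y)dt$, with a matrix
field $\Theta$ which the limiting state equation does not determine. With
$Ay=-\dv(a\nabla y)-b\cdot\nabla y-cy$, the limiting Hamiltonian system is
\begin{equation}\label{eq:ham}
\left\{
\begin{aligned}
dk&=\big[-A^*k+y-\dv(\Theta\nabla y)\big]dt+[-\nu k+z]\,dW(t),\\
dy&=\big[Ay+\nu z+g+k\big]dt+z\,dW(t),\\
k(0)&=y(0),\qquad y(T)=\xi,
\end{aligned}
\right.
\end{equation}
and the optimal control is $k$. The new term is the energy of the spatial oscillations of
$z$. It vanishes for deterministic coefficients. For ellipticity bounds $\alpha<\beta$ we
prove that
\begin{equation}\label{eq:bound}
0\le\Theta e\cdot e\le
\frac{2\,(ae-\alpha e)\cdot(\beta e-ae)}{(\sqrt\alpha+\sqrt\beta)^2},\qquad e\in\R^d .
\end{equation}
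This is the only restriction on $(a,\Theta)$, in every dimension, if the coefficients range
over all matrices within operator distance $\frac{\beta-\alpha}2$ of
$\frac{\alpha+\beta}2I$. With symmetric coefficients we attain all such pairs in which $a$
is symmetric and commutes with $\Theta$. That is enough to give the exact range of the limiting
optimal costs for every symmetric $a$. We do not determine all limit pairs of symmetric
coefficients when $d\ge2$.

The proofs adapt three devices of Murat and Tartar: oscillating test functions, the
div-curl lemma and the translation method \cite{Mi,Ta}. For a backward stochastic equation
the div-curl identity has a defect of one sign, and this defect is $\Theta$. Our optimal
microstructures are periodic media translated by the Brownian motion. Their construction
uses the Cayley transform centred at $\sqrt{\alpha\beta}$, familiar from the scheme of Eyre
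and Milton \cite{EM}, and the classical fact that every contraction is a laminate of
orthogonal matrices \cite{DM}.

Section 2 sets up the control problem and the notions of convergence. Section 3 states and
proves the main results. Section 4 contains two examples, and Section 5 closes with the
question that remains open.

\section{Preliminaries and problem formulation}

Let $(\sF_t)_{0\le t\le T}$ be the augmented filtration of $W$ on a complete probability
space $(\Omega,\sF,P)$. Write $\E_t=\E[\,\cdot\,|\sF_t]$, and let $\mathscr P$ be the
predictable $\sigma$-field. We work in the Gelfand triple
$V=H^1_0(\cO)\subset H=L^2(\cO)\subset V^*$, with $\|v\|_V=\|\nabla v\|$. The $L^2(\cO)$
product of functions or vector fields is $(\cdot,\cdot)$, and the duality product is
$\langle\cdot,\cdot\rangle$. Both embeddings are compact. The Dirichlet eigenfunctions
$\varphi_j$ of $-\Delta$, normalized in $H$, form an orthogonal basis of all three spaces.
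Constants $C$ may change from line to line. We also use the following notation.
\begin{itemize}
\item $M^2(X)$ is the space of predictable $X$-valued processes with
$\E\int_0^T\|\cdot\|_X^2dt<\infty$.
\item $\DD=L^2(\Omega,\sF_T,P;H)\times M^2(V^*)$ is the separable Hilbert space of data.
\item $\cQ=\Omega\times(0,T]\times\cO$ carries the separable measure
$P\otimes dt\otimes dx$ on $\mathscr P\otimes\mathscr B(\cO)$. A \emph{field} is a measurable
map on $\cQ$.
\item A \emph{box} is a set $\Lambda\times(s,t]\times(B\cap\cO)$, where $\Lambda\in\sF_s$ and
$B$ is a bounded half-open rectangle. Finite disjoint unions of boxes form an algebra
$\mathscr R$ generating the $\sigma$-field of $\cQ$.
\end{itemize}

Fix $0<\alpha<\beta$ and put
\[
\gamma=\sqrt{\alpha\beta},\qquad \kappa=(\sqrt\alpha+\sqrt\beta)^2,\qquad
\rho=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}.
\]
The quadratic form $\Psi(e,F)=(F-\alpha e)\cdot(\beta e-F)$ on $\R^d\times\R^d$ satisfies
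\begin{equation}\label{eq:Psi}
\Psi(e,F)=\kappa\,e\cdot F-|\gamma e+F|^2=\kappa\rho^2e\cdot F-|\gamma e-F|^2
=\frac{\kappa}{4\gamma}\big(\rho^2|\gamma e+F|^2-|\gamma e-F|^2\big).
\end{equation}
With $|\cdot|$ also denoting the operator norm, let
\[
\cK=\{a\in\R^{d\times d}:\Psi(e,ae)\ge0\text{ for all }e\}
=\big\{a:\ |a-\tfrac{\alpha+\beta}2I|\le\tfrac{\beta-\alpha}2\big\}.
\]
Every $a\in\cK$ satisfies $ae\cdot e\ge\alpha|e|^2$ and $|a|\le\beta$. A symmetric matrix is in
$\cK$ exactly when $\alpha I\le a\le\beta I$. Define the symmetric matrix $\Theta^*(a)$ by
$\Theta^*(a)e\cdot e=\frac2\kappa\Psi(e,ae)$. Then \eqref{eq:bound} describes the compact set
\[
\cG=\{(a,\Theta):\ a\in\cK,\ \Theta=\Theta^\top,\ 0\le\Theta\le\Theta^*(a)\}.
\]

Two assumptions, together called {\bf Assumption A}, are in force throughout.
\begin{enumerate}
\item[\bf(A.1)] The fields $b,c,\nu$ are bounded and do not depend on $n$. The data of the
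control problem are $\xi\in L^2(\Omega,\sF_T,P;H)$ and $g\in M^2(H)$.
\item[\bf(A.2)] All diffusion coefficients $a$, $a_n$ are $\cK$-valued fields.
\end{enumerate}

Put $L(y,z)=-b\cdot\nabla y-cy+\nu z$. For $D=(\xi,f)\in\DD$, the backward equation
\begin{equation}\label{eq:B}
dy=[-\dv(a\nabla y)+L(y,z)+f]dt+z\,dW,\qquad y(T)=\xi,
\end{equation}
has a unique solution $(y,z)\in M^2(V)\times M^2(H)$ by \cite[Theorem 2.2]{Pe}. For
$(k_0,h,\ell)\in H\times M^2(V^*)\times M^2(H)$, the adjoint equation
\begin{equation}\label{eq:F}
dk=[\dv(a^\top\nabla k)-\dv(bk)+ck+h]dt+[-\nu k+\ell]\,dW,\qquad k(0)=k_0,
\end{equation}
has a unique solution $k\in M^2(V)$ by \cite{KR}. Both $y$ and $k$ have continuous paths in
$H$. It\^o's formula \cite{KR} and the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities give
the usual estimates, with constants independent of $a$:
\begin{gather}
\E\sup_t\|y\|^2+\E\int_0^T(\|y\|_V^2+\|z\|^2)dt\le C\|D\|_\DD^2,\label{eq:estB}\\
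\|y(t)\|^2+\E_t\int_t^T(\|y\|_V^2+\|z\|^2)ds\le
C\,\E_t\Big[\|\xi\|^2+\int_0^T\|f\|_{V^*}^2ds\Big],\label{eq:cond}\\
\E\Big[\sup_t\|k\|^2+\int_0^T\|k\|_V^2dt\Big]^q\le
C\,\E\Big[\|k_0\|^2+\int_0^T(\|h\|_{V^*}^2+\|\ell\|^2)dt\Big]^q,\quad q=1,2.\label{eq:estF}
\end{gather}
When both equations have the same coefficient $a$,
\begin{equation}\label{eq:dual}
d(k,y)=\big[\langle f,k\rangle+\langle h,y\rangle+(\ell,z)\big]dt+d(\text{martingale}).
\end{equation}
We call \eqref{eq:B} and \eqref{eq:F} \emph{reduced} when $b,c,\nu$ are replaced by zero.

\begin{lemma}\label{lem:UI}
{\rm(a)} For fixed $D$ and varying $a$, the processes $\|y\|^2$ are dominated by one integrable
process, and the variables $\int_0^T\|z\|^2dt$ are uniformly integrable.

{\rm(b)} If the bracket on the right of \eqref{eq:estF} runs through a uniformly integrable
family, so does $\sup_t\|k\|^2$, even when $a$ varies.
\end{lemma}

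\begin{proof}
The domination follows from \eqref{eq:cond}. If the bracket in \eqref{eq:cond} is a bounded variable, then
\[
\E\Big(\int_0^T\|z\|^2dt\Big)^2=2\,\E\int_0^T\|z(t)\|^2\,\E_t\int_t^T\|z\|^2ds\,dt
\]
is bounded uniformly in $a$. Such data are dense, so \eqref{eq:estB} gives (a). For (b), split
$h$ and $\ell$ at the first time when $\int_0^t(\|h\|_{V^*}^2+\|\ell\|^2)ds$ reaches a large level.
Apply \eqref{eq:estF} with $q=2$ to $k_0$ and the earlier parts, and with $q=1$ to the later parts.
\end{proof}

\begin{problem}\label{pro}
Given a bounded field $\Theta=\Theta^\top\ge0$, minimize over $u\in M^2(H)$ the functional
\[
J_{a,\Theta}(u)=\|y(0)\|^2+\E\int_0^T\big[\|y\|^2+\|z\|^2+\|u\|^2+(\Theta\nabla y,\nabla y)\big]dt,
\]
where $(y,z)$ solves \eqref{eq:B} with data $(\xi,g+u)$.
\end{problem}

We call this problem $\mathrm P(a,\Theta)$ and its value $\cV(a,\Theta)$. Thus
\eqref{eq:state}--\eqref{eq:cost} is $\mathrm P(a,0)$. Since
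$J_{a,\Theta}(u)-\|u\|_{M^2(H)}^2$ is convex and continuous, there is a unique optimal control.
By \eqref{eq:dual},
\begin{equation}\label{eq:grad}
\nabla J_{a,\Theta}(u)=2(u-k),\quad\text{where $k$ solves \eqref{eq:F} with data }
\big(y(0),\,y-\dv(\Theta\nabla y),\,z\big).
\end{equation}
So $u$ is optimal exactly when $u=k$, which is \eqref{eq:ham}. For $\Theta=0$ this is the
Hamiltonian system of \cite{MSS}, whose adjoint process is $-2k$.

\begin{definition}\label{def}
For $D\in\DD$ let $(y_n,z_n)$ and $(y,z)$ solve the reduced equation \eqref{eq:B} with
coefficients $a_n$ and $a$. We write $a_n\Hto a$ if, for every $D$,
\begin{equation}\label{eq:H}
y_n\to y\ \text{ in }M^2(H),\qquad a_n\nabla y_n\rightharpoonup a\nabla y\ \text{ weakly in }L^2(\cQ).
\end{equation}
For $\Theta$ as in Problem \ref{pro}, we write $a_n\Rightarrow(a,\Theta)$ if in addition, for every $D$,
\begin{equation}\label{eq:QV}
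\int_0^t\|z_n-z\|^2ds\to\int_0^t(\Theta\nabla y,\nabla y)\,ds\ \text{ in }L^1(\Omega),\qquad 0\le t\le T .
\end{equation}
\end{definition}

By \eqref{eq:estB}, it is enough to check these conditions for a dense set of data. Classical
homogenization supplies examples of \eqref{eq:H}. Indeed, let $\hat y_n$ solve
$\hat y_n'=-\dv(a_n\nabla\hat y_n)+f$, $\hat y_n(T)=\xi$, for each $\omega$. Then
$y_n(t)=\E_t\hat y_n(t)$, because $a_n$ and $f$ are adapted. By dominated convergence, almost sure
parabolic $H$-convergence of these terminal value problems to the one for $a$ implies $a_n\Hto a$.

For $\phi\in V$, the reduced equation with coefficient $a$ and data
$D_\phi=(\phi,\dv(a\nabla\phi))$ has the solution $(\phi,0)$. We denote by $(\phi_n,\eta_n)$ its
solution with the same data and coefficient $a_n$. These are our oscillating test functions.

\section{Main Results}

We state the results first and then prove them through a series of lemmas. The first theorem
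identifies the limiting cost.

\begin{theorem}\label{thm:cost}
Under {\bf Assumption A}, let $a_n\Hto a$. There are a subsequence and a field $\Theta$, with
$(a,\Theta)\in\cG$ a.e., such that along the subsequence
\begin{equation}\label{eq:defect}
\int_R|z_n-z|^2\to\int_R\Theta\nabla y\cdot\nabla y
\end{equation}
for every $D\in\DD$ and every box $R$, and $J_{a_n,0}(u)\to J_{a,\Theta}(u)$ for all $\xi,g,u$.
\end{theorem}

\begin{theorem}\label{thm:control}
Under {\bf Assumption A}, let $a_n\Hto a$, and let $\bar u_n$ be optimal for $\mathrm P(a_n,0)$.
The following are equivalent:
\begin{enumerate}
\item[\rm(i)] $\bar u_n$ converges in $M^2(H)$ for every $(\xi,g)$;
\item[\rm(ii)] $a_n\Rightarrow(a,\Theta)$ for some $\Theta$.
\end{enumerate}
In this case $\Theta$ is unique, $(a,\Theta)\in\cG$ a.e., $\bar u_n$ tends to the optimal control of
$\mathrm P(a,\Theta)$, and $\cV(a_n,0)\to\cV(a,\Theta)$. The limit is optimal for
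$\mathrm P(a,0)$ for every $(\xi,g)$ if and only if $\Theta=0$.
\end{theorem}

We say that $(a_n)$ has \emph{vanishing memory} if there are $\varepsilon_n\to0$ such that each
$a_n(t,\cdot)$ is measurable with respect to the increments of $W$ on $[(t-\varepsilon_n)^+,t]$.
For such coefficients no convergence needs to be assumed.

\begin{theorem}\label{thm:compact}
Under {\bf Assumption A}, every sequence with vanishing memory has a subsequence such that
$a_n\Rightarrow(a,\Theta)$ for a deterministic $\cG$-valued field $(a,\Theta)$.
\end{theorem}

The next theorem shows that $\cG$ is exactly the set of limits.

\begin{theorem}\label{thm:closure}
For every $\cG$-valued field $(a,\Theta)$ there are $\cK$-valued fields with
$a_n\Rightarrow(a,\Theta)$. They can be chosen with vanishing memory if $(a,\Theta)$ is
deterministic, and symmetric if $a$ is symmetric and $a\Theta=\Theta a$.
\end{theorem}

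\begin{corollary}\label{cor}
Under {\bf Assumption A}, if $a_n\Hto a$, then
\[
\cV(a,0)\le\liminf_n\cV(a_n,0)\le\limsup_n\cV(a_n,0)\le\cV(a,\Theta^*(a)).
\]
Given $a,\xi,g$, every number in $[\cV(a,0),\cV(a,\Theta^*(a))]$ equals $\lim\cV(a_n,0)$ for some
sequence $a_n\Hto a$, which can be chosen symmetric if $a$ is symmetric.
\end{corollary}

We begin the proofs with two elementary facts. Call a sequence \emph{rapid} if it is bounded in
$M^2(H)$ and tends to zero in $M^2(V^*)$.

\begin{lemma}\label{lem:prod}
Let $\zeta_n$ be rapid. Then $\E\int_0^T|(\zeta_n,v)|dt\to0$ for every $v\in M^2(H)$. Moreover
$\E\int_0^T|(q\zeta_n,v_n)|dt\to0$ if $q$ is a bounded field, $v_n$ is bounded in $M^2(V)$, and
$\|v_n\|^2$ is uniformly integrable on $\Omega\times(0,T]$.
\end{lemma}

\begin{proof}
For the first claim, approximate $v$ by elements of $M^2(V)$. In the second, the integrands are
uniformly integrable by the Cauchy--Schwarz inequality, so we need only convergence in measure.
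Arguing along subsequences, we may assume that $\zeta_n\to0$ in $V^*$ a.e. The set
$G_n=\{\|\zeta_n\|+\|v_n\|_V\le N\}$ has a complement of measure at most $C/N^2$. At almost every
$(\omega,t)$, the sequence $1_{G_n}\zeta_n$ tends weakly to zero in $H$, while $1_{G_n}qv_n$ stays in
a compact subset of $H$. Their inner product therefore tends to zero. Now let $N\to\infty$.
\end{proof}

The second fact is a simple variant of a theorem of Barlow and Protter \cite{BP}.

\begin{lemma}\label{lem:BP}
Let $dX_n=\mu_ndt+\varsigma_ndW$ be real It\^o processes. If $\sup_t|X_n|\to0$ in probability and
$\int_0^T|\mu_n|dt$ is bounded in probability, then $\sup_t|\int_0^t\mu_nds|\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\tau$ be the first time when $|X_n|\ge\varepsilon$ or $\int_0^t|\mu_n|ds\ge N$. It\^o's formula
for $X_n^2$ gives $\E\int_0^{\tau\wedge T}\varsigma_n^2dt\le\varepsilon^2+2\varepsilon N$. Letting
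$n\to\infty$, $\varepsilon\to0$ and $N\to\infty$, in this order, we get
$\int_0^T\varsigma_n^2dt\to0$ in probability. So the martingale part of $X_n$ tends to zero uniformly in
probability, and the claim follows.
\end{proof}

The following div-curl inequality is the source of the bound \eqref{eq:bound}.

\begin{lemma}\label{lem:divcurl}
Let $(y_n,z_n)$ solve the reduced equation with coefficient $a_n$ and fixed data $(\xi,f)$. Suppose
that $y_n\to y$ in $M^2(H)$ and $a_n\nabla y_n\rightharpoonup F$ in $L^2(\cQ)$. Then
$dy=(-\dv F+f)dt+z\,dW$ and $y(T)=\xi$ for a unique $z\in M^2(H)$. With $w_n=y_n-y$ and
$\zeta_n=z_n-z$:
\begin{enumerate}
\item[\rm(a)] $\sup_t\E\|w_n\|^2\to0$, $\sup_t\|w_n\|\to0$ in probability, and $\zeta_n$ and
$\partial_iw_n$ are rapid;
\item[\rm(b)] $\limsup_n\int_R\zeta_n^2\le\frac2\kappa\int_R\Psi(\nabla y,F)$ for every box $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
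The equation for $y$ follows from \eqref{eq:estB} by taking weak limits; we use the continuous
version of $y$. Put $F_n=a_n\nabla y_n-F$. Then $(\nabla w_n,F_n)\rightharpoonup0$ in $L^2(\cQ)$, and
\[
dw_n=-\dv F_n\,dt+\zeta_n\,dW,\qquad w_n(T)=0 .
\]

(a) Since $F_n=a_n\nabla w_n+(a_n\nabla y-F)$, ellipticity gives
$-2(F_n,\nabla w_n)\le\Gamma:=C(\|\nabla y\|^2+\|F\|^2)$. Extend all processes by zero after $T$.
For $s<t$, It\^o's formula gives
\begin{equation}\label{eq:local}
\|w_n(s)\|^2+\int_s^t\|\zeta_n\|^2dr\le\|w_n(t)\|^2+\int_s^t\Gamma\,dr-2\int_s^t(w_n,\zeta_n)\,dW .
\end{equation}
Condition on $\sF_s$ and average over $t\in(s,s+\delta)$:
\[
\|w_n(s)\|^2\le\E_s\Big[\frac1\delta\int_0^T\|w_n\|^2dr+\sup_t\int_t^{t+\delta}\Gamma\,dr\Big].
\]
The mean of the bracket tends to zero as $n\to\infty$ and then $\delta\to0$. With Doob's maximal
inequality, this proves the two claims about $w_n$. Next, It\^o's formula for $(w_n,\varphi_j)^2$ gives
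\[
\E\int_0^T(\zeta_n,\varphi_j)^2dt\le2\,\E\int_0^T|(w_n,\varphi_j)|\,|(F_n,\nabla\varphi_j)|\,dt\to0 .
\]
As $\zeta_n$ is bounded in $M^2(H)$ and the Dirichlet eigenvalues tend to infinity, $\zeta_n$ is
rapid. So is $\partial_iw_n$, because $\|\partial_iw_n\|_{V^*}\le\|w_n\|$.

(b) Let $R=\Lambda\times(s,t]\times(B\cap\cO)$. Take $\theta\in C_c^\infty(\R^d;[0,1])$ equal to $1$
on $B$, and put $\psi=1_{\Lambda\times(s,t]}\theta^2$. It\^o's formula for $\|\theta w_n\|^2$ and (a) give
\[
\int_\cQ\psi\,(\zeta_n^2+2F_n\cdot\nabla w_n)
=\E\,1_\Lambda\Big[\|\theta w_n(t)\|^2-\|\theta w_n(s)\|^2-2\int_s^t\big(F_n,w_n\nabla(\theta^2)\big)dr\Big]\to0 .
\]
On the other hand, expanding $\Psi$ and using the first form in \eqref{eq:Psi},
\[
0\le\Psi(\nabla y_n,a_n\nabla y_n)=\Psi(\nabla y,F)+r_n+\Psi(\nabla w_n,F_n)
\le\Psi(\nabla y,F)+r_n+\kappa F_n\cdot\nabla w_n .
\]
Here $r_n$ is bilinear in $(\nabla y,F)$ and $(\nabla w_n,F_n)$, so $\int_\cQ\psi r_n\to0$. Therefore
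$\limsup_n\int_\cQ\psi\zeta_n^2\le\frac2\kappa\int_\cQ\psi\Psi(\nabla y,F)$. Finally let $\theta$
decrease to the indicator of $\overline B$.
\end{proof}

The lower-order terms do not change the oscillations.

\begin{lemma}\label{lem:lower}
Let $a_n\Hto a$, and let $(y_n,z_n)$ and $(y,z)$ solve the full equation \eqref{eq:B} with data
$(\xi,f)$ and coefficients $a_n$ and $a$. Let $(\tilde y_n,\tilde z_n)$ solve the reduced equation with
coefficient $a_n$ and data $(\xi,f+L(y,z))$. Then $(y_n-\tilde y_n,z_n-\tilde z_n)\to0$ in the norm on
the left of \eqref{eq:estB}.
\end{lemma}

\begin{proof}
The pair $(y,z)$ solves the reduced equation with coefficient $a$ and the modified data. By Lemma
\ref{lem:divcurl}(a), $r_n=L(\tilde y_n-y,\tilde z_n-z)$ is a finite sum of rapid sequences multiplied
by bounded fields. The difference in question solves \eqref{eq:B} with coefficient $a_n$ and data
$(0,r_n)$. It\^o's formula for $e^{\lambda t}\|y_n-\tilde y_n\|^2$, with $\lambda$ large, and the BDG
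inequality bound its squared norm by $C\,\E\int_0^T|(r_n,y_n-\tilde y_n)|dt$. This tends to zero by
Lemmas \ref{lem:UI}(a) and \ref{lem:prod}.
\end{proof}

The map $(\xi,f)\mapsto(\xi,f+L(y,z))$ is an isomorphism of $\DD$, since either set of data determines
$(y,z)$. Hence, when $a_n\Hto a$, the conclusions of Lemma \ref{lem:divcurl}(a) hold for the full
equation. Also, each of \eqref{eq:QV} and \eqref{eq:defect} holds for all data of the full equation
if and only if it holds for all data of the reduced one.

\begin{proof}[Proof of Theorem \ref{thm:cost}]
We use the reduced equation and mark the data by a superscript. By Lemma \ref{lem:divcurl}(b),
\begin{equation}\label{eq:dom}
\limsup_n\int_R|\zeta_n^D|^2\le\int_R\Theta^*(a)\nabla y^D\cdot\nabla y^D,\qquad R\in\mathscr R .
\end{equation}
Choose a subsequence along which $\int_R|\zeta_n^D|^2$ converges for $D$ in a countable dense subset
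of $\DD$ and for $R$ in a countable subfamily of $\mathscr R$ that is dense in measure. It then converges for
all $R\in\mathscr R$, by \eqref{eq:dom} applied to symmetric differences, and for all $D$, by
\eqref{eq:estB}. The limit is finitely additive in $R$ and dominated by the finite measure on the
right of \eqref{eq:dom}. It thus extends to a measure, with a density
\[
0\le q_D\le\Theta^*(a)\nabla y^D\cdot\nabla y^D .
\]
Polarization gives a nonnegative symmetric bilinear map $(D,D')\mapsto q_{D,D'}\in L^1(\cQ)$ with
$q_{D,D}=q_D$. In particular $|q_D^{1/2}-q_{D'}^{1/2}|\le q_{D-D'}^{1/2}$ a.e.

Let $\cO'\Subset\cO$ be open, and take $\theta\in C_c^\infty(\cO)$ equal to $1$ on $\cO'$. For
$x\in\cO'$ define $\Theta_{ij}=q_{D_i,D_j}$, where $D_i=D_{\theta x_i}$. Fix $D$. Almost everywhere
over $\cO'$, and simultaneously for all $e\in\mathbb Q^d$,
\[
0\le\Theta e\cdot e\le\Theta^*(a)e\cdot e,\qquad
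\big|q_D^{1/2}-(\Theta e\cdot e)^{1/2}\big|\le q_{D-\sum_ie_iD_i}^{1/2}\le C|\nabla y^D-e| .
\]
At each such point, let $e$ tend to $\nabla y^D$. We obtain $q_D=\Theta\nabla y^D\cdot\nabla y^D$.
This identity also shows that $\Theta$ does not depend on $\theta$ or $\cO'$, so it is defined on all
of $\cQ$. We have proved \eqref{eq:defect} and $(a,\Theta)\in\cG$.

Now take the full equation with data $(\xi,g+u)$. We have $y_n(0)\to y(0)$ in $H$, $y_n\to y$ in
$M^2(H)$ and $z_n\rightharpoonup z$. Together with \eqref{eq:defect} for $R=\cQ$, this gives
$J_{a_n,0}(u)\to J_{a,\Theta}(u)$.
\end{proof}

In the adjoint equation, the oscillating part of $z_n$ enters as a noise coefficient. The next lemma
shows that it turns into a drift in the limit.

\begin{lemma}\label{lem:adj}
Assume one of the following:
\begin{enumerate}
\item[\rm(a)] $a_n\Hto a$, $\zeta_n=0$ and $h_0=0$;
\item[\rm(b)] $a_n\Rightarrow(a,\Theta)$, $\zeta_n=z_n-z$ and $h_0=-\dv(\Theta\nabla y)$, in the
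notation of Definition \ref{def} for some fixed $D$.
\end{enumerate}
Let $k_n$ solve \eqref{eq:F} with coefficient $a_n$ and data $(k_0,h,\ell+\zeta_n)$, and let $k$ solve it
with coefficient $a$ and data $(k_0,h+h_0,\ell)$. Then $k_n\to k$ in $M^2(H)$.
\end{lemma}

\begin{proof}
Suppose first that $b,c,\nu$ vanish. Fix $\phi\in V$. By Lemma \ref{lem:divcurl}(a) and
\eqref{eq:estF}, the process $(k_n,\phi_n)-(k_n,\phi)$ tends to zero uniformly in probability, and its
drift is bounded in $L^1(\Omega\times(0,T])$. By Lemma \ref{lem:BP}, the integrated drifts of
$(k_n,\phi)$ and $(k_n,\phi_n)$ differ by a term tending to zero in probability. By \eqref{eq:dual},
the latter equals
\[
\int_0^t\big[-(a\nabla\phi,\nabla k_n)+\langle h,\phi_n\rangle+(\ell,\eta_n)+(\zeta_n,\eta_n)\big]ds .
\]
Here $\langle h,\phi_n-\phi\rangle\to0$ in $L^1$, as one sees by approximating $h$ by elements of
$M^2(H)$. Lemma \ref{lem:prod} gives $(\ell,\eta_n)\to0$ in $L^1$. Also
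$\int_0^t(\zeta_n,\eta_n)ds\to\int_0^t\langle h_0,\phi\rangle ds$; in case (b) this is \eqref{eq:QV}
for the data $D\pm D_\phi$. Finally $\int_0^t(\zeta_n,\phi)dW\to0$, because $\zeta_n$ is rapid.
Subtracting the equation for $k$, we find that $v_n=k_n-k$ satisfies
\begin{equation}\label{eq:path}
(v_n(t),\phi)+\int_0^t(a\nabla\phi,\nabla v_n)\,ds\to0\quad\text{in probability, for each }t .
\end{equation}

Any subsequence has a further subsequence along which this convergence holds for a.e.\ $(\omega,t)$
and all $\phi=\varphi_j$. Fix an $\omega$ for which it holds for a.e.\ $t$, and put
$N_n=\sup_t\|v_n\|^2+\int_0^T\|v_n\|_V^2dt$. Consider indices along which $N_n(\omega)\le N$ and
$v_n\rightharpoonup v$ in $L^2(0,T;V)$. Along them, $(v_n(t),\varphi_j)$ converges boundedly for a.e.\
$t$ to $-\int_0^t(a\nabla\varphi_j,\nabla v)ds$. Hence $v'=\dv(a^\top\nabla v)$ and $v(0)=0$, so $v=0$.
Thus $(v_n,\varphi_j)\to0$ in $L^2(0,T)$ for every $j$, and the bound in $V$ gives $v_n\to0$ in
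$L^2(0,T;H)$.

We have shown that $1_{\{N_n\le N\}}\int_0^T\|v_n\|^2dt\to0$ a.s.\ along the further subsequence.
Since $\E N_n$ is bounded, $\int_0^T\|v_n\|^2dt\to0$ in probability. By Lemma \ref{lem:UI} it also
tends to zero in mean.

In the general case, let $\tilde k_n$ solve the reduced adjoint equation with coefficient $a_n$ and data
$(k_0,\,h-\dv(bk)+ck,\,\ell-\nu k+\zeta_n)$. By the case just treated, $v_n=\tilde k_n-k\to0$ in
$M^2(H)$. The difference $k_n-\tilde k_n$ solves \eqref{eq:F} with coefficient $a_n$ and data
$(0,-\dv(bv_n)+cv_n,-\nu v_n)$, so it tends to zero by \eqref{eq:estF}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:control}]
\emph{The optimal controls determine $\Theta$.} Let $(y,z)$ solve \eqref{eq:B} with data $(\xi,f)$,
where $f\in M^2(H)$, and define $k$ by \eqref{eq:grad}. Then
\begin{equation}\label{eq:trick}
k\text{ is optimal for $\mathrm P(a,\Theta)$ with data }(\xi,g)=(\xi,f-k),\text{ and its state is }(y,z).
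\end{equation}
Suppose that $\mathrm P(a,\Theta')$ has the same optimal controls for all data. Then $k$ also solves the
adjoint equation with $\Theta'$, so $\dv((\Theta-\Theta')\nabla y)=0$. By density this holds for all
$D\in\DD$. In particular $((\Theta-\Theta')\nabla\phi,\nabla\phi)=0$ a.e., for each $\phi\in V$. Take
$\phi=N^{-1}\theta\cos(Ne\cdot x)$ and $\phi=N^{-1}\theta\sin(Ne\cdot x)$ with
$\theta\in C_c^\infty(\cO)$, add the two identities, and let $N\to\infty$. We get
$\int_\cO\theta^2(\Theta-\Theta')e\cdot e\,dx=0$, so $\Theta=\Theta'$.

\emph{{\rm(ii)} implies {\rm(i)}.} Let $(k,y,z)$ solve \eqref{eq:ham}. Let $(y_n,z_n)$ be the state of the
control $k$ for the coefficient $a_n$, and let $k_n$ solve \eqref{eq:F} with coefficient $a_n$ and data
$(y_n(0),y_n,z_n)$. Lemmas \ref{lem:divcurl}(a), \ref{lem:lower} and \ref{lem:adj}(b), with
\eqref{eq:estF}, give $k_n\to k$. By strong convexity and \eqref{eq:grad},
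\[
\|\bar u_n-k\|_{M^2(H)}\le\tfrac12\|\nabla J_{a_n,0}(k)\|_{M^2(H)}=\|k-k_n\|_{M^2(H)}\to0 .
\]

\emph{{\rm(i)} implies {\rm(ii)}.} From an arbitrary subsequence, extract a further one and a field
$\Theta$ as in Theorem \ref{thm:cost}. The functionals $J_{a_n,0}$ are uniformly Lipschitz on bounded
sets. Passing to the limit in $J_{a_n,0}(\bar u_n)\le J_{a_n,0}(u)$, we see that $\lim\bar u_n$ is
optimal for $\mathrm P(a,\Theta)$ and that the values converge. By the first step $\Theta$ is the same
for all subsequences, so these statements hold for the whole sequence.

Now take the data in \eqref{eq:trick}, so that $\bar u_n\to k$. Let $(y_n,z_n)$ solve \eqref{eq:B} with
coefficient $a_n$ and data $(\xi,f)$. By \eqref{eq:estB}, it differs by $o(1)$ from the optimal state
$(\bar y_n,\bar z_n)$. The control $\bar u_n$ itself solves \eqref{eq:F} with coefficient $a_n$ and data
$(\bar y_n(0),\bar y_n,\bar z_n)$.

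Consider $Y_n=(\bar u_n-k,\varphi_j)$. We have $Y_n(0)\to0$. In $M^2(\R)$, both $Y_n$ and its diffusion
coefficient tend to zero, and its drift is bounded. It\^o's formula for $Y_n^2$ and the BDG inequality
give $\E\sup_tY_n^2\to0$. The paths of $y$ have compact range in $H$, and $\sup_t\|\bar u_n\|$ is
bounded in probability. It follows that
\[
X_n=(\bar u_n,y_n)-(k,y)=(\bar u_n,y_n-y)+(\bar u_n-k,y)
\]
tends to zero uniformly in probability. By \eqref{eq:dual}, the drift of $X_n$ is
\[
(f,\bar u_n-k)+(\bar y_n,y_n)-\|y\|^2+(\bar z_n,z_n)-\|z\|^2-(\Theta\nabla y,\nabla y).
\]
By Lemma \ref{lem:prod}, this equals $\|z_n-z\|^2-(\Theta\nabla y,\nabla y)+o(1)$ in
$L^1(\Omega\times(0,T])$. Lemmas \ref{lem:BP} and \ref{lem:UI}(a) give \eqref{eq:QV} for a dense set of
data, which proves (ii). The remaining assertions follow from the first step.
\end{proof}

For the last two theorems it is convenient to check convergence on test functions only.

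\begin{lemma}\label{lem:test}
If \eqref{eq:H} holds for the data $D_\phi$, $\phi\in C_c^\infty(\cO)$, then $a_n\Hto a$. If
\eqref{eq:QV} also holds for these data, then $a_n\Rightarrow(a,\Theta)$.
\end{lemma}

\begin{proof}
Consider data $(\xi,f)$ whose solution for $a$ is a finite sum $y=\sum_jX_j\phi^j$, where
$\phi^j\in C_c^\infty(\cO)$, $dX_j=\mu_jdt+\varsigma_jdW$, and $X_j,\mu_j,\varsigma_j$ are bounded. These
data are dense. To see this, project an arbitrary solution on finitely many $\varphi_j$, approximate each
$\varphi_j$ in $V$ by a test function, truncate $\mu_j$ and $\varsigma_j$, and stop $X_j$ at a large level.

By the product rule, $\sum_jX_j\phi_n^j$ solves the reduced equation with coefficient $a_n$, terminal
value $\xi$ and source
\[
f+\sum_j\big[\mu_j(\phi_n^j-\phi^j)+\varsigma_j\eta_n^j\big].
\]
This source tends to $f$ in $M^2(V^*)$ by Lemma \ref{lem:divcurl}(a). Hence
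\[
y_n=\sum_jX_j\phi_n^j+o(1)\ \text{ in }M^2(V),\qquad z_n-z=\sum_jX_j\eta_n^j+o(1)\ \text{ in }M^2(H),
\]
and \eqref{eq:H} follows. Under the second hypothesis, polarization gives
$\int_0^t(\eta_n^i,\eta_n^j)ds\to\int_0^t(\Theta\nabla\phi^i,\nabla\phi^j)ds$ for all $t$. The paths of
$X_iX_j$ are uniform limits of step functions on deterministic partitions, so this convergence persists
in probability when the factor $X_iX_j$ is inserted. Lemma \ref{lem:UI}(a) then gives \eqref{eq:QV}.
\end{proof}

In particular, if $a_n\Hto a$ and all these fields are deterministic, then $\eta_n=0$ and
$a_n\Rightarrow(a,0)$.

\begin{proof}[Proof of Theorem \ref{thm:compact}]
Let $D$ be deterministic, and put $s'=(s-\varepsilon_n)^+$. On $[s,T]$ the reduced equation can be solved
in the filtration of $W(\cdot)-W(s')$. By uniqueness,
\begin{equation}\label{eq:memory}
(a_n,y_n,z_n)\text{ on }[s,t]\text{ depends only on the increments of $W$ on }[s',t].
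\end{equation}

\emph{The limiting coefficient.} By \eqref{eq:memory}, $y_n((t+\varepsilon_n)\wedge T)$ is independent of
$\sF_t$. Integrating the equation between these two times and conditioning on $\sF_t$ gives
$\E\|y_n(t)-\E y_n(t)\|_{V^*}^2\le C\varepsilon_n$. Since $\|v\|^2\le\|v\|_V\|v\|_{V^*}$, we have
$y_n-\E y_n\to0$ in $M^2(H)$. The means $\E y_n$ are bounded in $L^2(0,T;V)\cap H^1(0,T;V^*)$, and so are
precompact in $L^2(0,T;H)$ by the Aubin--Lions lemma. Also
$a_n\nabla y_n-\E[a_n\nabla y_n]\rightharpoonup0$, because \eqref{eq:memory} makes its integral over any
box $O(\varepsilon_n^{1/2})$.

By separability and \eqref{eq:estB}, there is thus a subsequence along which $y_n\to y^D$ and
$a_n\nabla y_n\rightharpoonup F^D$ for all deterministic $D$. The limits are deterministic, and are linear
and continuous in $D$. Lemma \ref{lem:divcurl}(b) gives $\Psi(\nabla y^D,F^D)\ge0$ a.e., that is,
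\[
\big|F^D-\tfrac{\alpha+\beta}2\nabla y^D\big|\le\tfrac{\beta-\alpha}2|\nabla y^D| .
\]
Let $D_i$ be a dense sequence of deterministic data. At a.e.\ $(t,x)$ the inequality holds for all finite
rational combinations of the $D_i$, and so for all real ones. Hence
$\nabla y^{D_i}\mapsto F^{D_i}-\frac{\alpha+\beta}2\nabla y^{D_i}$ defines a linear map of norm at most
$\frac{\beta-\alpha}2$ on the span of the vectors $\nabla y^{D_i}(t,x)$. Extend it by zero on the
orthogonal complement and add $\frac{\alpha+\beta}2I$. The resulting matrix $a(t,x)\in\cK$ is measurable,
by the Gram--Schmidt procedure, and $F^D=a\nabla y^D$ for all deterministic $D$. So $y^D$ is the solution
for $a$. The data $D_\phi$ are deterministic, and Lemma \ref{lem:test} gives $a_n\Hto a$.

\emph{The quadratic variations.} Pass to the subsequence of Theorem \ref{thm:cost}, and fix
$\phi\in C_c^\infty(\cO)$. For $\Lambda\in\sF_s$, \eqref{eq:defect} and \eqref{eq:memory} show that
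$\Theta\nabla\phi\cdot\nabla\phi$ and its expectation have the same integral over
$\Lambda\times(s+\delta,t]\times(B\cap\cO)$. Letting $\delta\to0$ and varying $\phi$, we conclude that
$\Theta$ is deterministic.

Put $Z_n=\int_0^t\|\eta_n\|^2ds$. By \eqref{eq:defect} and Lemma \ref{lem:test}, it remains to show that
$\E|Z_n-\E Z_n|\to0$. Divide $(0,t]$ into $N$ equal intervals, and write $Z_n=\sum_iZ_{n,i}$ accordingly.
For the data $D_\phi$, the process $\Gamma$ in \eqref{eq:local} is bounded by a constant $K$. The other two
terms on the right of \eqref{eq:local} tend to zero in probability, by Lemma \ref{lem:divcurl}(a). So
$(Z_{n,i}-Kt/N)^+\to0$ in probability, and in $L^1$ by Lemma \ref{lem:UI}(a). If $\varepsilon_n<t/N$, then
$Z_{n,i}$ and $Z_{n,j}$ are independent for $|i-j|\ge2$. The variance of $\sum_i\min(Z_{n,i},Kt/N)$ is
therefore at most $3K^2t^2/N$. Thus $\limsup_n\E|Z_n-\E Z_n|\le Kt\sqrt{3/N}$ for every $N$.
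\end{proof}

We now construct the microstructures. A \emph{medium} is a pair $(\mathbf a,\sigma)$, where
$\sigma\in\R^d$ and $\mathbf a:\R^d\to\cK$ is Borel and periodic with respect to some lattice. Write
$\av{\cdot}$ for the mean over a period cell. For $e\in\R^d$, the Lax--Milgram lemma gives a unique
periodic $\chi_e\in H^1_{\rm loc}$ of mean zero such that
\begin{equation}\label{eq:cell}
\dv\big[\mathbf a(e+\nabla\chi_e)+\tfrac12(\sigma\cdot\nabla\chi_e)\sigma\big]=0 .
\end{equation}
The \emph{effective pair} $(\bar a,\bar\Theta)$, with $\bar\Theta$ symmetric, is defined by
\begin{equation}\label{eq:eff}
\bar ae=\av{\mathbf a(e+\nabla\chi_e)},\qquad\bar\Theta e\cdot e=\av{(\sigma\cdot\nabla\chi_e)^2}.
\end{equation}
It lies in $\cG$. Indeed, $\Phi_e=\mathbf a(e+\nabla\chi_e)-\bar ae$ has mean zero, and testing
\eqref{eq:cell} with $\chi_e$ gives $\av{\Phi_e\cdot\nabla\chi_e}=-\frac12\bar\Theta e\cdot e$. By
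\eqref{eq:Psi},
$0\le\av{\Psi(e+\nabla\chi_e,\bar ae+\Phi_e)}\le\Psi(e,\bar ae)-\frac\kappa2\bar\Theta e\cdot e$.

\begin{lemma}\label{lem:media}
Partition $\cQ$ into finitely many boxes and assign a medium to each. On a box
$R=\Lambda\times(t_0,t_1]\times(B\cap\cO)$ with medium $(\mathbf a,\sigma)$, put
\[
a_n(t,x)=\mathbf a\big(n[x+\sigma(W(t)-W(t_0))]\big),\qquad(a,\Theta)=(\bar a,\bar\Theta).
\]
Then $a_n\Rightarrow(a,\Theta)$.
\end{lemma}

\begin{proof}
For a periodic function $v$ attached to $R$, write $[v]_n=v(n[x+\sigma(W(t)-W(t_0))])$. The following
standard facts hold uniformly in the translation. If $v\in L^1_{\rm loc}$ and $\psi\in C_c(\cO)$, then
$\int\psi[v]_ndx\to\av v\int\psi\,dx$. If $v\in L^2_{\rm loc}$, then $\|[v]_n\|\le C$. If also $\av v=0$,
then $\|\psi[v]_n\|_{V^*}\le C\|\psi\|_{C^1}/n$, because $v$ is the divergence of a periodic
$L^2_{\rm loc}$ vector field.

Fix $\phi\in C_c^\infty(\cO)$. For each box let $\theta_R$ be $1_\Lambda$ times a smooth $[0,1]$-valued
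function of $(t,x)$ with compact support in the interior of $(t_0,t_1]\times B$. Put
$\theta=\sum_R\theta_R$ and $\psi_{R,j}=\theta_R\partial_j\phi$. Let $\chi_j,\Phi_j$ correspond to the
$j$th coordinate vector and to the medium of $R$, and set
\[
\tilde\phi_n=\phi+\frac1n\sum_{R,j}\psi_{R,j}[\chi_j]_n,\qquad
\tilde\eta_n=\sum_{R,j}\psi_{R,j}[\sigma\cdot\nabla\chi_j]_n .
\]
Then $\tilde\phi_n\to\phi$ in $M^2(H)$, and $\|\tilde\eta_n\|^2\to(\theta^2\Theta\nabla\phi,\nabla\phi)$
boundedly on $\Omega\times(0,T]$. In $L^2(\cQ)$ we have
\begin{equation}\label{eq:flux}
a_n\nabla\tilde\phi_n-a\nabla\phi=(1-\theta)(a_n-a)\nabla\phi+\sum_{R,j}\psi_{R,j}[\Phi_j]_n+O(1/n),
\end{equation}
and the sum tends weakly to zero. It\^o's formula, justified in $V^*$ by mollifying $\chi_j$, and
\eqref{eq:cell} give
\[
d\big(\tfrac1n[\chi_j]_n\big)=\tfrac12\dv\big([\sigma\cdot\nabla\chi_j]_n\sigma\big)dt+[\sigma\cdot\nabla\chi_j]_ndW
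=-\dv[\Phi_j]_n\,dt+[\sigma\cdot\nabla\chi_j]_ndW .
\]
Combining this with \eqref{eq:flux}, we see that $(\tilde\phi_n,\tilde\eta_n)$ solves the reduced equation
with coefficient $a_n$, terminal value $\phi$ and source
\[
\dv(a\nabla\phi)+\dv\big[(1-\theta)(a_n-a)\nabla\phi\big]+\sum_{R,j}\nabla\psi_{R,j}\cdot[\Phi_j]_n+O(1/n)
\quad\text{in }M^2(V^*).
\]
The last sum is $O(1/n)$ as well, since $\av{\Phi_j}=0$. By \eqref{eq:estB},
\[
\limsup_n\big(\|\phi_n-\tilde\phi_n\|_{M^2(V)}+\|\eta_n-\tilde\eta_n\|_{M^2(H)}\big)\le C\|1-\theta\|_{L^2(\cQ)},
\]
with $C$ independent of the cutoffs. The right side can be made arbitrarily small. So \eqref{eq:H} and
\eqref{eq:QV} hold for $D_\phi$, and Lemma \ref{lem:test} applies.
\end{proof}

\begin{lemma}\label{lem:algebra}
Every $(\bar a,\bar\Theta)\in\cG$ is the effective pair of a medium in which $\mathbf a$ takes at most $2^d$
values. If $\bar a$ is symmetric and commutes with $\bar\Theta$, then $\mathbf a$ can be chosen symmetric.
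\end{lemma}

\begin{proof}
Put
\[
M=\gamma I+\bar a,\qquad\bar U=(\gamma I-\bar a)M^{-1},\qquad
S=\bar U^\top\bar U+2\gamma M^{-\top}\bar\Theta M^{-1}.
\]
By the last form in \eqref{eq:Psi}, the condition $0\le\bar\Theta\le\Theta^*(\bar a)$ says exactly that
$\bar U^\top\bar U\le S\le\rho^2I$. Hence $\bar U$ is a contraction times $S^{1/2}$. The singular value
decomposition of that contraction gives
\[
\bar U=\sum_{i=1}^ds_i\,p_iq_i^\top S^{1/2},\qquad|s_i|\le1,
\]
with orthonormal bases $(p_i)$ and $(q_i)$. Choose $1$-periodic functions $\tau_i:\R\to\{-1,1\}$ with means
$s_i$, and define
\[
U(x)=\sum_i\tau_i(x\cdot p_i)\,p_iq_i^\top S^{1/2},\qquad
\mathbf a=2\gamma(I+U)^{-1}-\gamma I,\qquad\sigma=\sqrt{2\gamma}\sum_ip_i .
\]
Since $U^\top U=S$, we have $|U|\le\rho<1$. Since $\gamma I-\mathbf a=U(\gamma I+\mathbf a)$, \eqref{eq:Psi}
gives $\mathbf a\in\cK$.

Given $e$, let $\chi_e=\sum_i\chi^i(x\cdot p_i)$, where $\chi^i$ is the periodic function of mean zero with
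$(\chi^i)'=\frac1{2\gamma}(\tau_i-s_i)\,q_i\cdot S^{1/2}Me$. Then
$\nabla\chi_e=\frac1{2\gamma}(U-\bar U)Me$. As $(I+\bar U)M=2\gamma I$, we get
$e+\nabla\chi_e=\frac1{2\gamma}(I+U)Me$, and hence
\[
\mathbf a(e+\nabla\chi_e)+\gamma\nabla\chi_e=\bar ae .
\]
Moreover $\frac12(\sigma\cdot\nabla)^2\chi_e=\gamma\Delta\chi_e$, because $\sigma\cdot p_i=\sqrt{2\gamma}$.
This proves \eqref{eq:cell} and the first identity in \eqref{eq:eff}. The functions $(\chi^i)'(x\cdot p_i)$
are mutually orthogonal over a cell, so
\[
\av{(\sigma\cdot\nabla\chi_e)^2}=2\gamma\av{|\nabla\chi_e|^2}
=\frac1{2\gamma}(S-\bar U^\top\bar U)Me\cdot Me=\bar\Theta e\cdot e .
\]
In the commuting symmetric case, take $p_i=q_i$ to be a common eigenbasis of $\bar a$ and $\bar\Theta$. Then
$U$ and $\mathbf a$ are diagonal in this basis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closure}]
Approximate $(a,\Theta)$ in measure by fields $(a^l,\Theta^l)$ that are constant on the boxes of a finite
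partition and take their values in the range of $(a,\Theta)$. By Lemmas \ref{lem:media} and
\ref{lem:algebra}, there are fields $a_n^l\Rightarrow(a^l,\Theta^l)$ as $n\to\infty$. For fixed $D$, let
$(y^l,z^l)$ be the solution for $a^l$. Since $(a^l-a)\nabla y\to0$ in $L^2(\cQ)$, \eqref{eq:estB} gives
$(y^l,z^l)\to(y,z)$ in $M^2(V)\times M^2(H)$. So $a^l\nabla y^l\to a\nabla y$ in $L^2(\cQ)$ and
$\Theta^l\nabla y^l\cdot\nabla y^l\to\Theta\nabla y\cdot\nabla y$ in $L^1(\cQ)$.

Definition \ref{def} amounts to countably many numerical limits. Indeed, by \eqref{eq:estB} and monotonicity
in $t$, it suffices to use countable dense sets of data, of test fields in $L^2(\cQ)$, and of times including
$T$. A diagonal choice $n(l)$ therefore gives $a^l_{n(l)}\Rightarrow(a,\Theta)$.

The claim about symmetry follows from Lemma \ref{lem:algebra}. If $(a,\Theta)$ is deterministic, use boxes with
$\Lambda=\Omega$ and $t_1-t_0\le1/l$. The diagonal sequence then has vanishing memory.
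\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The upper bound follows from Theorem \ref{thm:cost}, applied to an arbitrary subsequence, and from
$J_{a,\Theta}\le J_{a,\Theta^*(a)}$.

For the lower bound, let $(k,y,z)$ solve \eqref{eq:ham} with $\Theta=0$. Let $k_n$ solve \eqref{eq:F} with
coefficient $a_n$ and data $(y(0),y,z)$, so that $k_n\to k$ by Lemma \ref{lem:adj}(a). For the coefficient
$a_n$, let $(y_n,z_n)$ and $(\bar y_n,\bar z_n)$ be the states of $k$ and of $\bar u_n$. We know that
$(y_n(0),y_n,z_n)\rightharpoonup(y(0),y,z)$. Convexity of the squares and then \eqref{eq:dual} give
\begin{align*}
\tfrac12\big[\cV(a_n,0)-\cV(a,0)\big]
&\ge(y(0),\bar y_n(0)-y_n(0))\\
&\quad+\E\int_0^T\big[(y,\bar y_n-y_n)+(z,\bar z_n-z_n)+(k,\bar u_n-k)\big]dt+o(1)\\
&=\E\int_0^T(k-k_n,\bar u_n-k)\,dt+o(1).
\end{align*}
This tends to zero, because $\|\bar u_n\|^2_{M^2(H)}\le J_{a_n,0}(0)\le C$.

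Finally, $\lambda\mapsto\cV(a,\lambda\Theta^*(a))$ is Lipschitz on $[0,1]$, since the optimal states are bounded
in $M^2(V)$. Each of its values is a limit of the required kind, by Theorems \ref{thm:closure} and
\ref{thm:control}. If $a$ is symmetric, then $\Theta^*(a)=\frac2\kappa(a-\alpha I)(\beta I-a)$ commutes with $a$.
\end{proof}

\begin{remark}
The conditions in Theorem \ref{thm:control} can fail along every subsequence. Take
$a_n'\Rightarrow(a,\Theta)$ with a constant $\Theta>0$, and independent events $\Lambda_n\in\sF_{T/2}$ of
probability $\frac12$. Let $a_n=a_n'$ on $\Lambda_n\times(T/2,T]\times\cO$, and $a_n=a$ elsewhere. After time
$T/2$ the solution for $a_n$ is that for $a_n'$ on $\Lambda_n$ and that for $a$ off $\Lambda_n$. Before $T/2$ it
converges strongly, by Lemma \ref{lem:divcurl}(a) and \eqref{eq:estB}. So $a_n\Hto a$. However,
$\int_0^T\|\eta_n\|^2dt=\frac T2(\Theta\nabla\phi,\nabla\phi)1_{\Lambda_n}+o(1)$ has no subsequence converging
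in $L^1(\Omega)$ when $\phi\ne0$.
\end{remark}

\section{Examples}

We give two applications, both with $b=c=\nu=0$. In the first, the limiting control is computed explicitly. Let
$\cO=(0,\pi)$ and $g=0$, and take
\[
a_n(t,x)=\mathbf a\big(n(x+\sigma W(t))\big),
\]
where $\mathbf a:\R\to[\alpha,\beta]$ is periodic. Equation \eqref{eq:cell} says that
$(\mathbf a+\sigma^2/2)(1+\chi')$ is constant. By Lemma \ref{lem:media}, $a_n\Rightarrow(\bar a,\bar\Theta)$ with
\[
\bar a=\Big\langle\frac1{\mathbf a+\sigma^2/2}\Big\rangle_\#^{-1}-\frac{\sigma^2}2,\qquad
\bar\Theta=\sigma^2\Big\langle\Big(\frac{\bar a-\mathbf a}{\mathbf a+\sigma^2/2}\Big)^2\Big\rangle_\# .
\]
Thus $\bar\Theta>0$ as soon as $\sigma\ne0$ and $\mathbf a$ is not a.e.\ constant, even if $\mathbf a$ is smooth.

Let $\xi=\sqrt{2/\pi}\,\sin jx$ with $j\in\mathbb N$. Substitution shows that \eqref{eq:ham} is solved by
$y=Y(t)\xi$, $z=0$ and $k=\Pi(t)y$, where
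\[
\Pi'=1+\bar\Theta j^2-2\bar aj^2\Pi-\Pi^2,\quad\Pi(0)=1,\qquad
Y'=(\bar aj^2+\Pi)Y,\quad Y(T)=1 .
\]
By Theorem \ref{thm:control} and \eqref{eq:dual}, the optimal controls tend to $\Pi Y\xi$ and the optimal costs
tend to $\Pi(T)$. The solution $\Pi$ approaches the positive equilibrium
$\sqrt{\bar a^2j^4+\bar\Theta j^2+1}-\bar aj^2$ at an exponential rate of at least $2\bar aj^2$. Hence
\[
\lim_{j\to\infty}\lim_{n\to\infty}\cV(a_n,0)=\frac{\bar\Theta}{2\bar a},
\qquad\text{whereas}\qquad\lim_{j\to\infty}\cV(\bar a,0)=0 .
\]
Homogenizing only the state equation can therefore underestimate the optimal cost by an arbitrarily large factor.
If $\mathbf a$ takes the values $\alpha$ and $\beta$ in equal proportions and $\sigma^2=2\gamma$, then
$\bar a=\gamma$ and $\bar\Theta=2\gamma\rho^2=\Theta^*(\gamma)$, so the upper bound in \eqref{eq:bound} is
attained.

The second application concerns a single equation. When the data are deterministic, $z$ is created entirely by
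the randomness of $a$. The algebra behind \eqref{eq:bound} shows exactly how large it can be.

\begin{theorem}
Let $\xi\in H$ be deterministic and let $a$ be a $\cK$-valued field. The solution of
$dy=-\dv(a\nabla y)dt+z\,dW$, $y(T)=\xi$, satisfies
\[
\E\int_0^T\|z\|^2dt\le\Big(\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}\Big)^2\big(\|\xi\|^2-\|y(0)\|^2\big).
\]
For every $\cO$, $T$ and $\xi\ne0$ the constant is the best possible, even among symmetric fields.
\end{theorem}

\begin{proof}
Put $F=a\nabla y$, $\bar y=\E y$ and $\bar F=\E F$. Then $\bar y'=-\dv\bar F$, and $y-\bar y$ vanishes at times $0$
and $T$. The energy identities for these two processes are
\[
\|\xi\|^2-\|y(0)\|^2=2\int_0^T(\bar F,\nabla\bar y)\,dt,\qquad
\E\int_0^T\|z\|^2dt=-2\,\E\int_0^T(F-\bar F,\nabla y-\nabla\bar y)\,dt .
\]
By \eqref{eq:Psi}, at almost every $(t,x)$,
\begin{align*}
0\le\E\Psi(\nabla y,F)&=\Psi(\nabla\bar y,\bar F)+\E\Psi(\nabla y-\nabla\bar y,F-\bar F)\\
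&\le\kappa\rho^2\bar F\cdot\nabla\bar y+\kappa\,\E\big[(F-\bar F)\cdot(\nabla y-\nabla\bar y)\big].
\end{align*}
Integration gives the inequality.

By Theorem \ref{thm:closure} there are symmetric fields with $a_n\Rightarrow(\gamma I,2\gamma\rho^2I)$. The limit
state solves $y'=-\gamma\Delta y$, with $z=0$. We have $y_n(0)\to y(0)$ and
\[
\E\int_0^T\|z_n\|^2dt\to2\gamma\rho^2\int_0^T\|\nabla y\|^2dt=\rho^2\big(\|\xi\|^2-\|y(0)\|^2\big)>0 .\qedhere
\]
\end{proof}

\section{Conclusion}

The class of control problems \eqref{eq:state}--\eqref{eq:cost} is not closed under oscillations of a random
diffusion coefficient, because the penalty on $z$ leaves behind a penalty on $\nabla y$. For $\cK$-valued
coefficients, the limits under convergence of states, fluxes and optimal controls are exactly the problems
$\mathrm P(a,\Theta)$ satisfying \eqref{eq:bound}. For symmetric coefficients the same description is complete in
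dimension one. In higher dimensions we have obtained all commuting symmetric pairs and, for symmetric $a$, the
exact range of the optimal costs. Which other pairs are limits of symmetric coefficients remains open.

\end{document}
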